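# A Short Proof of Current Sharing and Voltage Balancing for a Sliding Mode Consensus Algorithm in DC Microgrids

Claude

*Autonomous unpublished manuscript*

*Abstract*—Cucuzzella, Trip, De Persis, Cheng, Ferrara and van der Schaft proved that a distributed Sliding Mode (SM) controller balances the voltages of a Direct Current (DC) microgrid in finite time, and drives the generated currents exponentially to proportional sharing. This paper gives a shorter proof under the same hypotheses: constant parameters, loads and references, connected undirected electrical and communication graphs, integrator states with zero initial sum, and SM controllers tuned to valid uncertainty bounds. As in the original proof, classical SM theorems bring the state to the sliding manifold. On the manifold, we use the sharing error and the derivative of the line currents as variables, and a single eigenvector identity gives exponential stability. No steady state of the network has to be constructed, and neither semistability theory nor an invariance principle is used.

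*Index Terms*—DC microgrids, Current sharing, Voltage balancing, Sliding mode control, Exponential stability.

## I. INTRODUCTION

A DC microgrid supplies its loads from several Distributed Generation units (DGUs) joined by power lines. Each unit should carry a share of the demand that matches its capacity, and the voltages should stay near their references. The first requirement fixes all steady state voltage differences, so that only an average of the voltages remains to be assigned. Cucuzzella *et al.* [1] meet both requirements, for unknown constant loads and resistive-inductive lines, by tying the voltages to a set of consensus integrators through a sliding manifold. The present paper concerns the proof of their result.

### A. Literature review

The proof in [1] has two parts. Arrival at the manifold is quoted from the SM literature [2]–[4]. The substantial part is the analysis of the motion on the manifold. There, the deviation of the line currents from a steady state is shown to solve a matrix second order equation. A matrix inequality shows that its stiffness matrix is positive semidefinite, and a rank criterion gives semistability (see [5] for this theory). A further argument treats the voltages, and the limit of the generated currents is identified last. We know of no other proof for this controller.

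Related controllers have been analyzed by other means. Tucci *et al.* [6] study the spectrum of a consensus loop on an invariant subspace, for static lines and under either equal weights or a commutation condition. In [7] and [8], inductive lines are treated by characterizing the equilibria and applying LaSalle's principle. Closest to our argument is the work of Kawano *et al.* [9], who avoid equilibria by means of a Krasovskii storage function, that is, an energy evaluated on time derivatives. They conclude by Barbalat's lemma, and obtain a rate from an additional estimate. Their controller differs from that of [1], and they assume dissipation in every state derivative, or added damping together with a detectability property.

### B. Main contributions

We prove Theorems 1 and 2 of [1] under the original hypotheses, collected below as Assumptions 1–4. Arrival at the manifold rests on the same published results [2]–[4], and we claim no simplification of that step. Everything after it is proved from the circuit equations. The only stability result we use is that a linear system whose eigenvalues have negative real parts decays exponentially.

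The ingredients have precedents. The quadratic form that appears in the proof is the storage function of [9] without its filter inductor term. Pairing an eigenvalue equation with its eigenvector is classical in the theory of damped vibrations [10], and restriction to an invariant subspace is standard in consensus problems [6]. The contribution is a choice of variables in which these ideas reduce the analysis of [1] to two short lemmas.

### C. Outline

Sections II–V recall the model, the objectives, the consensus algorithm and the SM controllers. Section VI contains the proof, and Section VII concludes.

## II. DC MICROGRID MODEL

The network is a connected undirected graph with $n$ DGUs, $m$ lines and incidence matrix $\mathcal B\in\mathbb R^{n\times m}$. Writing $\mathbb 1\in\mathbb R^n$ for the vector of ones, we have

$$
\mathbb 1^T\mathcal B=0,\qquad \ker\mathcal B^T=\operatorname{span}\{\mathbb 1\}. \tag{1}
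$$

The generated currents $I_t\in\mathbb R^n$, the voltages $V\in\mathbb R^n$ and the line currents $I\in\mathbb R^m$ obey

$$
L_t\dot I_t=-R_tI_t-V+u, \tag{2a}
$$

$$
C_t\dot V=I_t+\mathcal BI-I_L, \tag{2b}
$$

$$
L\dot I=-\mathcal B^TV-RI. \tag{2c}
$$

Here $u$ is the control input and $I_L$ is the current demand. The filter matrices $L_t,R_t,C_t$ and the line matrices $L,R$ are diagonal and positive definite.

*Assumption 1:* (**Parameters and measurements**) The matrices in (2) and the demand $I_L$ are constant. Only bounds on them need to be known. DGU $i$ measures $I_{ti}$ and $V_i$.

## III. CURRENT SHARING AND VOLTAGE BALANCING

Let $W=\operatorname{diag}(w_1,\dots,w_n)$, where $1/w_i>0$ represents the capacity of DGU $i$.

*Objective 1:* (**Proportional current sharing**)

$$
\lim_{t\to\infty}I_t(t)=\overline I_t:=W^{-1}\mathbb 1\,\frac{\mathbb 1^TI_L}{\mathbb 1^TW^{-1}\mathbb 1}. \tag{3}
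$$

*Assumption 2:* (**Voltage references**) A constant reference $V^\star\in\mathbb R^n$ is given.

*Objective 2:* (**Voltage balancing**)

$$
\lim_{t\to\infty}\mathbb 1^TW^{-1}V(t)=\mathbb 1^TW^{-1}V^\star. \tag{4}
$$

## IV. THE CONSENSUS ALGORITHM AND ITS MANIFOLD

Let $\mathcal L_c$ be the Laplacian matrix of a communication graph on the DGUs, with positive edge weights. This graph need not coincide with the electrical one. The algorithm of [1] adds the integrators

$$
\dot\theta=-\mathcal L_cWI_t, \tag{5}
$$

and uses $u$ to bring the sliding function

$$
\sigma=W^{-1}(V-V^\star)-\theta \tag{6}
$$

to zero.

*Assumption 3:* (**Communication and initialization**) The communication graph is undirected and connected, and $\mathbb 1^T\theta(0)=0$.

## V. SLIDING MODE CONTROLLERS

Differentiating (6) twice along (2), (5) gives

$$
\ddot\sigma_i=b_i+G_iu_i,\qquad G_i=\frac1{L_{ti}}\Big(\frac1{w_iC_{ti}}+(\mathcal L_c)_{ii}w_i\Big), \tag{7}
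$$

where $b_i$ collects the remaining terms. Each DGU applies a scalar SM law to its own $\sigma_i$. We recall the two laws used in [1], together with their published convergence properties. In both subsections, $\xi$ is a scalar signal, and the unknown signals $h,g$ satisfy $|h|\le H$ and $0<G_{\min}\le g\le G_{\max}$. Solutions are understood in the sense of Filippov.

### A. Second order SM control

The Suboptimal Second Order SM (SSOSM) law is

$$
u=-\mu U\operatorname{sgn}\big(\xi-\tfrac12\xi^{\max}\big). \tag{8}
$$

Here $\xi^{\max}$ is the most recent extremal value of $\xi$, initially $\xi(0)$. The factor $\mu$ equals $\mu^*$ when $(\xi-\frac12\xi^{\max})(\xi^{\max}-\xi)>0$, and equals $1$ otherwise. The tuning conditions are

$$
\mu^*\in(0,1]\cap\Big(0,\frac{3G_{\min}}{G_{\max}}\Big),\qquad
U>\max\Big\{\frac{H}{\mu^*G_{\min}},\frac{4H}{3G_{\min}-\mu^*G_{\max}}\Big\}. \tag{9}
$$

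*Fact 1:* (**Bartolini, Ferrara and Usai [2]**) If $\ddot\xi=h+gu$ and (8), (9) hold, then $\xi$ vanishes identically after a finite time.

### B. Third order SM control

To obtain a continuous input, one sets $\dot u=v$. Choose $\alpha$ such that

$$
a:=\alpha G_{\min}-H>0, \tag{10}
$$

and define $v_1=\operatorname{sgn}\ddot\xi$, $v_2=\operatorname{sgn}\big(\dot\xi+\ddot\xi|\ddot\xi|/(2a)\big)$ and

$$
s=\xi+\frac{\ddot\xi^3}{3a^2}+v_2\Big[\frac1{\sqrt a}\Big(v_2\dot\xi+\frac{\ddot\xi^2}{2a}\Big)^{3/2}+\frac{\dot\xi\ddot\xi}{a}\Big].
$$

The third order SM (3SM) law is

$$
v=-\alpha\begin{cases}
v_1&\text{if }\xi=\ddot\xi^3/(6a^2)\text{ and }\dot\xi=-\ddot\xi|\ddot\xi|/(2a),\\
v_2&\text{at the other points where }s=0,\\
\operatorname{sgn}s&\text{elsewhere.}
\end{cases} \tag{11}
$$

*Fact 2:* (**Dinuzzo and Ferrara [3]**) If $\xi^{(3)}=h+gv$ and (10), (11) hold, then $\xi$ vanishes identically after a finite time.

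In the implementation, (11) is evaluated on estimates of $(\xi,\dot\xi,\ddot\xi)$. With $\lfloor x\rceil^r=|x|^r\operatorname{sgn}x$, these are generated by

$$
\begin{aligned}
\dot{\hat\xi}_1&=-k_0\Lambda^{1/3}\lfloor\hat\xi_1-\xi\rceil^{2/3}+\hat\xi_2,\\
\dot{\hat\xi}_2&=-k_1\Lambda^{1/2}\lfloor\hat\xi_2-\dot{\hat\xi}_1\rceil^{1/2}+\hat\xi_3,\\
\dot{\hat\xi}_3&=-k_2\Lambda\operatorname{sgn}(\hat\xi_3-\dot{\hat\xi}_2).
\end{aligned} \tag{12}
$$

*Fact 3:* (**Levant [4]**) There are gains $k_0,k_1,k_2>0$, which we call admissible, such that $(\hat\xi_1,\hat\xi_2,\hat\xi_3)=(\xi,\dot\xi,\ddot\xi)$ after a finite time whenever $\ddot\xi$ is Lipschitz with constant $\Lambda$.

Following the recommendation of [4], the gains used in [1] are $(3,\,1.5,\,1.1)$.

*Assumption 4:* (**Bounds and tuning**) For every $i$, known bounds $0<G_{\min_i}\le G_i\le G_{\max_i}$ hold, and the scheme in use satisfies the corresponding condition below.

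- *SSOSM scheme:* $|b_i|\le H_i$ along the solution, and the controller of DGU $i$ satisfies (9).
- *3SM scheme:* $|\dot b_i|\le H_i$ along the solution, and the controller of DGU $i$ satisfies (10). Its differentiator has admissible gains and $\Lambda_i\ge H_i+\alpha_iG_{\max_i}$.

*Remark 1:* (**Origin of Assumption 4**) These are the standing design conditions (24), (26), (27), (30) and (32) of [1]. The requirement on the differentiator is left implicit there, and enters through the appeal to [4]. We use Assumption 4 only in Lemma 1.

## VI. STABILITY ANALYSIS

We first derive a linear system for the sharing error on the manifold, and then locate its eigenvalues. With $\mathbb I_n$ the identity matrix, define

$$
M=W\mathcal L_cW,\qquad N=\mathbb I_n+C_tM .
$$

By Assumption 3,

$$
M=M^T\succeq0,\qquad \ker M=\operatorname{span}\{W^{-1}\mathbb 1\}. \tag{13}
$$

The matrix $N=C_t(C_t^{-1}+M)$ is invertible, since both factors are positive definite.

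### A. Error dynamics on the manifold

*Lemma 1:* (**Reaching phase**) Let Assumptions 1, 2 and 4 hold. Under either scheme, there is a finite time $T_r$ such that $\sigma(t)=0$ for all $t\ge T_r$.

*Proof:* For the SSOSM scheme, apply Fact 1 to (7) with $\xi=\sigma_i$. For the 3SM scheme, $\sigma_i^{(3)}=\dot b_i+G_iv_i$, where the input $v_i=\dot u_i$ satisfies $|v_i|\le\alpha_i$ whatever the estimates are. Hence $|\sigma_i^{(3)}|\le\Lambda_i$. By Fact 3 the estimates are exact after a finite time, and from then on Fact 2 applies. In both cases, let $T_r$ be the largest of the $n$ reaching times. ∎

*Lemma 2:* (**Error system**) Let Assumptions 1–3 hold, and let $\sigma=0$ on $[T_r,\infty)$. On this interval, $y=I_t-\overline I_t$ and $z=\dot I$ satisfy

$$
N\dot y=-\mathcal Bz,\qquad L\dot z=\mathcal B^TMy-Rz,\qquad \mathbb 1^TNy=0. \tag{14}
$$

*Proof:* We have $V=V^\star+W\theta$ and $M\overline I_t=0$, so (5) gives

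$$
\dot V=-My. \tag{15}
$$

Substituting (15) in (2b) yields

$$
Ny=I_L-\overline I_t-\mathcal BI. \tag{16}
$$

The signals $V$ and $I$ are continuously differentiable by (2b) and (2c). We may therefore differentiate (16) and (2c), and with (15) this gives the first two equations of (14). The third follows from (16), because $\mathbb 1^T\overline I_t=\mathbb 1^TI_L$ and $\mathbb 1^T\mathcal B=0$. ∎

Since $\mathbb 1^T\mathcal B=0$, the two differential equations in (14) leave the subspace

$$
\mathcal X=\{(y,z)\in\mathbb R^n\times\mathbb R^m:\ \mathbb 1^TNy=0\}
$$

invariant. Thus (14) is a linear time-invariant system on $\mathcal X$.

### B. Exponential convergence and the two objectives

*Lemma 3:* (**Location of the eigenvalues**) Let Assumption 3 hold. Every eigenvalue of system (14) on $\mathcal X$ has negative real part.

*Proof:* Let $\lambda\in\mathbb C$ be an eigenvalue, with complex eigenvector $(p,q)\neq0$:

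$$
\lambda Np=-\mathcal Bq,\qquad \lambda Lq=\mathcal B^TMp-Rq,\qquad \mathbb 1^TNp=0. \tag{17}
$$

Suppose that $q=0$. Then $\mathcal B^TMp=0$, so $Mp=c\mathbb 1$ for some scalar $c$, by (1). Since $\mathbb 1^TW^{-1}M=0$ and $\mathbb 1^TW^{-1}\mathbb 1>0$, we get $c=0$. Hence $Np=p$, and $p$ is a multiple of $W^{-1}\mathbb 1$ by (13). The last equation of (17) now forces $p=0$, a contradiction. Therefore $q\ne0$.

Multiply the second equation of (17) by the conjugate transpose $q^*$. By the first equation, $q^*\mathcal B^T=-\bar\lambda\,p^*N^T$, and $N^TM=M+MC_tM$. Consequently,

$$
\lambda\,q^*Lq+\bar\lambda\,p^*(M+MC_tM)p=-q^*Rq. \tag{18}
$$

The numbers $q^*Lq$ and $q^*Rq$ are positive, and $p^*(M+MC_tM)p\ge0$. Taking real parts in (18) gives $\operatorname{Re}\lambda<0$. ∎

The two theorems of [1] now follow.

*Theorem 1:* (**Current sharing**) Let Assumptions 1–4 hold, and let system (2), (5) be controlled by the SSOSM or the 3SM scheme. There are a finite time $T_r$ and constants $\kappa,\rho>0$ such that

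$$
\left\|\begin{bmatrix}I_t(t)-\overline I_t\\ \dot I(t)\end{bmatrix}\right\|
\le\kappa e^{-\rho(t-T_r)}
\left\|\begin{bmatrix}I_t(T_r)-\overline I_t\\ \dot I(T_r)\end{bmatrix}\right\|
\qquad\text{for all }t\ge T_r. \tag{19}
$$

The constants $\kappa,\rho$ depend only on $C_t,L,R,\mathcal B,W$ and $\mathcal L_c$. In particular, Objective 1 is met with exponential convergence.

*Proof:* By Lemmas 1 and 2, the pair $(I_t-\overline I_t,\dot I)$ solves (14) for $t\ge T_r$. By Lemma 3, this linear system is exponentially stable on $\mathcal X$. Its coefficients involve only the listed matrices. ∎

*Theorem 2:* (**Voltage balancing**) Under the hypotheses of Theorem 1,

$$
\mathbb 1^TW^{-1}V(t)=\mathbb 1^TW^{-1}V^\star\qquad\text{for all }t\ge T_r, \tag{20}
$$

so Objective 2 is met in finite time. Moreover, $V$, $I$ and $\theta$ converge exponentially to constant vectors.

*Proof:* Since $\mathbb 1^T\mathcal L_c=0$, equation (5) gives $\mathbb 1^T\theta(t)=\mathbb 1^T\theta(0)=0$. Then $\mathbb 1^T\sigma(t)=0$ is exactly (20). By (15) and (19), the derivatives $\dot V$, $\dot I$ and $\dot\theta=W^{-1}\dot V$ decay exponentially, and integrating them proves the last claim. ∎

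*Remark 2:* (**What has been removed**) Lemma 3 does the work of Lemmas 7–9 of [1], of the semistability criterion cited there, and of the final identification of the limit. The target $\overline I_t$ is explicit, and differentiating (16) and (2c) eliminates $V$ and $I$, so their steady state values are never needed. System (14) has no zero eigenvalue on $\mathcal X$, which is why semistability does not arise. In contrast with a LaSalle or Barbalat argument, there is no compact invariant set to find, and the exponential rate requires no separate step.

*Remark 3:* (**Other controllers and initializations**) After Lemma 1, neither (2a) nor the form of the control law is used. Under Assumptions 1–3, both conclusions therefore hold for any controller that keeps $\sigma=0$ from some finite time on. The condition $\mathbb 1^T\theta(0)=0$ is used only for (20). Without it, the right-hand side of (20) is shifted by $\mathbb 1^T\theta(0)$ and the other conclusions are unchanged. This recovers Remarks 8 and 10 of [1].

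*Remark 4:* (**Damping of oscillations**) If $\lambda$ is not real, the imaginary part of (18) gives $p^*(M+MC_tM)p=q^*Lq$. Hence

$$
\operatorname{Re}\lambda=-\frac{q^*Rq}{2\,q^*Lq}\le-\min_{1\le k\le m}\frac{R_{kk}}{2L_{kk}} .
$$

The oscillatory modes of (14) thus decay at least at a rate fixed by the lines alone, whatever the weights and communication gains. This bound does not cover the real eigenvalues.

## VII. CONCLUSIONS

We have reproved the current sharing and voltage balancing theorems of [1] under their original hypotheses. On the sliding manifold, the sharing error and the derivative of the line currents form a linear system. Every mode of this system involves the line currents, and identity (18) shows that the line resistances then force it to decay. The argument relies on the linearity of the model, and does not address constant power loads or power sharing.

## REFERENCES

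[1] M. Cucuzzella, S. Trip, C. De Persis, X. Cheng, A. Ferrara, and A. van der Schaft, "A robust consensus algorithm for current sharing and voltage regulation in DC microgrids," *IEEE Trans. Control Syst. Technol.*, vol. 27, no. 4, pp. 1583–1595, 2019. Numbering follows arXiv:1708.04608.

[2] G. Bartolini, A. Ferrara, and E. Usai, "Chattering avoidance by second-order sliding mode control," *IEEE Trans. Autom. Control*, vol. 43, no. 2, pp. 241–246, 1998.

[3] F. Dinuzzo and A. Ferrara, "Higher order sliding mode controllers with optimal reaching," *IEEE Trans. Autom. Control*, vol. 54, no. 9, pp. 2126–2136, 2009.

[4] A. Levant, "Higher-order sliding modes, differentiation and output-feedback control," *Int. J. Control*, vol. 76, no. 9–10, pp. 924–941, 2003.

[5] D. S. Bernstein and S. P. Bhat, "Lyapunov stability, semistability, and asymptotic stability of matrix second-order systems," *ASME J. Mech. Des.*, vol. 117, pp. 145–153, 1995.

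[6] M. Tucci, L. Meng, J. M. Guerrero, and G. Ferrari-Trecate, "A consensus-based secondary control layer for stable current sharing and voltage balancing in DC microgrids," arXiv:1603.03624, 2016.

[7] S. Trip, M. Cucuzzella, X. Cheng, and J. Scherpen, "Distributed averaging control for voltage regulation and current sharing in DC microgrids," *IEEE Control Syst. Lett.*, vol. 3, no. 1, pp. 174–179, 2019.

[8] P. Nahata, M. S. Turan, and G. Ferrari-Trecate, "Consensus-based current sharing and voltage balancing in DC microgrids with exponential loads," arXiv:2007.10134, 2020.

[9] Y. Kawano, M. Cucuzzella, S. Feng, and J. M. A. Scherpen, "Krasovskii and shifted passivity based output consensus," arXiv:2207.01430, 2022.

[10] F. Tisseur and K. Meerbergen, "The quadratic eigenvalue problem," *SIAM Rev.*, vol. 43, no. 2, pp. 235–286, 2001.
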